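# Long steps along the modified Nesterov-Todd direction: the critical handicap on the orthant lies between 1/2 and 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kheirfam's method for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones takes full steps along a modified Nesterov-Todd direction, with a small barrier update and near the central path. This paper examines how far these restrictions can be dropped when the target is a fixed multiple of the gap and steps are limited only by a fraction-to-the-boundary rule. On the nonnegative orthant with $\kappa\le 1/2$, the resulting method reaches any accuracy from every strictly feasible point, for every update parameter and every step fraction. For $\kappa=3/5$ and step fractions close to one, there are problems in four variables on which it converges to a non-solution from a suitable starting point. With the classical Newton direction, such failures occur for every $\kappa>0$. On every non-polyhedral symmetric cone of rank at least three, the modified direction can fail already for $\kappa=0$.

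**Key words:** Linear complementarity problem, modified Nesterov-Todd direction, large-update method, handicap, counterexample.

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$ be a product of Euclidean Jordan algebras, with identity $e$, rank $r$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A$ on $\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for
$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad\langle x,s\rangle=0 .$$
A pair with $s=\mathcal A(x)+q$ and $x,s\in\operatorname{int}\mathcal K$ is *strictly feasible*. Write $h_\kappa(t)=\max\{t,(1+4\kappa)t\}$. The map $\mathcal A$ has the Cartesian $P_*(\kappa)$-property if
$$\sum_{j=1}^N h_\kappa\big(\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle\big)\ge0\qquad\text{for all }x\in\mathcal J. \tag{1}$$
The least such $\kappa\ge0$ is the *handicap*, and $\kappa=0$ is the monotone case. With one-dimensional factors this is the $P_*(\kappa)$-LCP of Kojima *et al.* [8].

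Path-following methods for the Cartesian class were introduced by Luo and Xiu [9], and a full Nesterov-Todd (NT) step method was given by Wang and Lesaja [15]. Kheirfam [6] carried the direction of Zhang and Xu [16], which is half of Darvay's direction [2], over to this class. His method starts near the central path and uses an update parameter $\theta$ of order $1/((1+2\kappa)\sqrt r)$. For the LCP in $n$ variables, Ma *et al.* [10] recently showed that $\mathcal O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps reduce the gap by a constant factor. In all these results the handicap affects only the speed of convergence.

Implementations commonly take a large $\theta$, keep no neighbourhood, and move a fixed fraction $\rho$ of the way to the boundary. Kojima *et al.* [7] justified such steps in linear optimization under additional safeguards. Long steps are known to fail for affine scaling, in semi-infinite (Vanderbei [13]), linear (Mascarenhas [11]) and semidefinite optimization (Muramatsu and Vanderbei [12]). They also fail for infeasible methods on nonconvex problems (Wächter and Biegler [14]).

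In this paper the direction of [6] is used in that unrestricted way (Algorithm 1), and the handicap turns out to decide whether the method converges at all. The following is proved.

1. On the orthant with $\kappa\le1/2$, the method reaches any accuracy from every strictly feasible point, for all $\theta,\rho\in(0,1)$ (Theorem 2).
2. For every $\theta$ and all $\rho$ close to one, there are a $P_*(3/5)$-LCP in four variables and a strictly feasible start from which it converges to a non-solution. With the classical direction, $3/5$ may be replaced by any $\kappa>0$ (Theorem 4).
3. The first statement rests on a theorem about runs with summable step lengths, in which (1) is needed only on the span of the search directions. In that theorem the constant $1/2$ is exactly optimal (Theorems 1 and 3).
4. On every non-polyhedral symmetric cone with $r\ge3$, the method fails on a monotone problem when $\rho$ is close to one. If $\rho\theta\sqrt{r-2}\ge30$, it fails even from a point on the central path (Theorem 5).

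Thus on the orthant the modified direction tolerates a positive handicap which the classical direction does not. No earlier threshold of this kind is known to the author. The use of a symmetric, self-similar orbit in §4.3 follows the spirit of [11]. The mechanism in §4.4, ever shorter chords of a curved boundary, is that of [13].

Background material is collected in §2 and the algorithm is stated in §3. The proofs and examples are given in §4, and §5 lists what remains open.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebra

The notation is that of [4, 6]. The inner product is $\langle x,s\rangle=\operatorname{Tr}(x\circ s)$, and $P(\cdot)$ is the quadratic representation. The NT-scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$.

If $\mathcal K$ is polyhedral, then $\mathcal J=\mathbb R^n$ with $n=r$, $\mathcal K$ is the orthant, and $\mathcal A$ is written as a matrix $M$. The function $h_\kappa$ is increasing and subadditive. Hence (1) for any partition into blocks implies (1) for single coordinates.

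If $\mathcal K$ is not polyhedral, then $\mathcal J$ has a simple ideal of rank at least two. By the Peirce decomposition [4, Chapter IV], there are orthogonal primitive idempotents $c_1,c_2$ and an element $c_{12}$ with $c_i\circ c_{12}=\frac12c_{12}$ and $c_{12}^2=c_1+c_2$. They span a trace-preserving copy of the algebra $\mathbb S^2$ of real symmetric $2\times2$ matrices. The idempotent $e-c_1-c_2$ annihilates this copy and has trace $r-2$.

### 2.2 Three tools

For $\zeta=(\zeta_x,\zeta_s)\in\mathbb R^{2n}$, the numbers $\zeta_{x,i}\zeta_{s,i}$ are called the *products* of $\zeta$. A $P$-matrix is a matrix with positive principal minors. Equivalently, $(x,Mx)$ has a positive product for every $x\ne0$ [1]. For a $P$-matrix $M$ and a subspace $\mathcal V$, put
$$K(M,\mathcal V)=\max_{x\in\mathcal V,\ \|x\|=1}\ \frac{\sum_i\max\{0,-x_i(Mx)_i\}}{\sum_i\max\{0,x_i(Mx)_i\}} .$$
Then (1) holds on $\mathcal V$ exactly when $K(M,\mathcal V)\le1+4\kappa$. The denominator is positive, so $K$ is continuous in $M$ and in $\mathcal V$ of fixed dimension.

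**Lemma 1** *(Hoffman [5]) For a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.* ■

The next lemma is a case of the stable manifold theorem. Perron's standard argument is included because neither hyperbolicity nor invertibility is assumed.

**Lemma 2** *Let $T$ be smooth near a fixed point $\bar y\in\mathbb R^m$. Let $\xi$ be a coordinate with $\xi(\bar y)=0$ and $\xi(T(y))=g(y)\xi(y)$, where $g$ is smooth and $0<g(\bar y)<1$. Then every neighbourhood of $\bar y$ contains an orbit $y_k\to\bar y$ of $T$ with $\xi(y_k)>0$ for all $k$.*

**Proof:** Take $\bar y=0$ and write $T(y)=Ay+E(y)$ with $E(y)=\mathcal O(\|y\|^2)$. Let $\Pi$ be the spectral projector for the eigenvalues of $A$ inside the unit circle, and let $\gamma<1$ exceed their moduli. Since $\xi$ is a left eigenvector of $A$ for $g(0)$, some $y'$ in the range of $\Pi$ has $\xi(y')=1$. For small $\delta>0$, the right-hand side of
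$$y_k=\delta A^ky'+\sum_{j<k}A^{k-1-j}\Pi E(y_j)-\sum_{j\ge k}A^{k-1-j}(I-\Pi)E(y_j)$$
is a contraction on a ball of radius $\mathcal O(\delta)$ in the norm $\sup_k\gamma^{-k}\|y_k\|$. Negative powers are taken on the range of $I-\Pi$. The fixed point is an orbit with $y_0=\delta y'+\mathcal O(\delta^2)$. Hence $\xi(y_0)>0$, and the sign persists because $g>0$ near $0$. ■

## 3 The search direction and the algorithm

Let $(x,s)$ be strictly feasible, let $\mu>0$ and put $\nu=\sqrt\mu$. With $v=P(w)^{-1/2}x/\nu$, $d_x=P(w)^{-1/2}\Delta x/\nu$ and $d_s=P(w)^{1/2}\Delta s/\nu$, the direction of [6] is defined by $d_x+d_s=e-v$. In unscaled form,
$$\Delta s=\mathcal A(\Delta x),\qquad\Delta x+P(w)\Delta s=\nu w-x. \tag{2}$$
The solution is unique, since $d_s=-d_x\ne0$ would violate (1). Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the step lengths that keep both variables in $\mathcal K$.

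> **Algorithm 1:** The long-step method
>
> **Input:** accuracy $\epsilon>0$, update parameter $0<\theta<1$, step fraction $0<\rho<1$, and any strictly feasible $(x,s)$.
>
> **while** $\langle x,s\rangle\ge\epsilon$ **do**
> $\quad\mu\leftarrow(1-\theta)\langle x,s\rangle/r$;
> $\quad$solve (2) for $(\Delta x,\Delta s)$;
> $\quad\alpha\leftarrow\min\{1,\rho\,\alpha_{\max}\}$;
> $\quad(x,s)\leftarrow(x,s)+\alpha(\Delta x,\Delta s)$.

The target is tied to the current gap because a damped step does not reach it. The algorithm is said to *stall* if, with the stopping test removed, the iterates converge to a pair with $\langle x,s\rangle>0$.

On the orthant, the second equation of (2) is the case $\beta=\frac12$ of
$$s_i\Delta x_i+x_i\Delta s_i=\mu^{1-\beta}(x_is_i)^\beta-x_is_i,\qquad i=1,\dots,n. \tag{3}$$
The classical Newton direction is the case $\beta=0$. Unless stated otherwise, $\beta=\frac12$.

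## 4 Analysis

The cone is the orthant in §§4.1–4.3. Write $z=(x,s)$, $z_i=(x_i,s_i)$ and $h(t)=h_{1/2}(t)=\max\{t,3t\}$. A plus sign marks values after a step.

### 4.1 Some basic results

Put $u_i=\sqrt{x_is_i}$, $a_i=u_i\Delta x_i/x_i$ and $b_i=u_i\Delta s_i/s_i$. Then $a_ib_i=\Delta x_i\Delta s_i$, and
$$a_i+b_i=\nu-u_i,\qquad(u_i^+)^2=(u_i+\alpha a_i)(u_i+\alpha b_i)=u_i^2+\alpha u_i(\nu-u_i)+\alpha^2a_ib_i. \tag{4}$$

**Lemma 3** *Let $\sum_ih(\Delta x_i\Delta s_i)\ge0$ and $0<\alpha\le\min\{1,\rho\alpha_{\max}\}$. Then*

*(i) $\|a\|^2+\|b\|^2\le2\|\nu e-u\|^2$;*

*(ii) $u_i^+\le u_i+\frac\alpha2(\nu-u_i)$ and $|u_i^+-u_i|\le\alpha\max\{|a_i|,|b_i|\}$;*

*(iii) $(u_i^+)^2\ge(1-\rho)\big(u_i^2+\alpha u_i(\nu-u_i)\big)$.*

**Proof:** The positive numbers $a_ib_i$ sum to at most $\frac14\|a+b\|^2$. Hence $a^Tb\ge-\frac12\|a+b\|^2$, which gives (i), as in the proof of Lemma 10 in [6].

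By (4), $u_i^+$ is the geometric mean of two positive numbers. It lies between them and below their average, which gives (ii). Both numbers are at least $(1-\rho)u_i$ and their sum is $2u_i+\alpha(\nu-u_i)$. Their product is therefore at least $(1-\rho)u_i\big((1+\rho)u_i+\alpha(\nu-u_i)\big)$, which gives (iii). ■

The constant $1/2$ originates in the following scalar inequality.

**Lemma 4** *Let $\gamma,p\ge0$, $Y=1+\gamma p$ and $F(t)=\big(t^2(1+\gamma t)\big)^{2/3}$. If $0\le\hat p\le p+Y$, then*
$$(1+\gamma)^{-2/3}F(\hat p)-F(p)\ \ge\ \tfrac13\,h\big(\hat p^2-p^2-2pY\big). \tag{5}$$
*The inequality is strict if $p>0$ and $\hat p>0$.*

**Proof:** The function $F(t)=(t^2)^{2/3}\big((1+\gamma t)^2\big)^{1/3}$ is concave in $t^2$, being a weighted geometric mean of concave functions of $t^2$. The right-hand side of (5) is affine in $\hat p^2$ on either side of $p^2+2pY$. It therefore suffices to check three points.

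- If $\hat p=0$, then (5) reads $(p^2\cdot pY\cdot pY)^{1/3}\le\frac13(p^2+2pY)$, the arithmetic-geometric mean inequality.
- If $\hat p^2=p^2+2pY$, the right-hand side is zero, while $\hat p\ge p$ and $\hat p^2\ge(1+\gamma)p^2+2p$.
- If $\hat p=p+Y$, then $1+\gamma\hat p=(1+\gamma)Y$, and (5) reads $(p+Y)^{4/3}-p^{4/3}\ge Y^{4/3}$.

For $p>0$ the last two cases are strict, so concavity gives strictness for all $\hat p>0$. ■

For $\gamma=0$, equality holds at $(p,\hat p)=(0,1)$ and $(1,0)$, where the argument of $h$ is $1$ and $-3$ respectively. The example in §4.3 is built from these two moves.

### 4.2 Convergence for $\kappa\le1/2$

A *run* is a sequence of strictly feasible points $z^{k+1}=z^k+\alpha_k\Delta z^k$. Here $\Delta z^k$ solves (2) for some target $\mu_k$, and $0<\alpha_k\le\min\{1,\rho\alpha_{\max}\}$ for a fixed $\rho<1$. The run is *summable* if $\mu_k$ has a finite positive limit and $\sum_k\alpha_k<\infty$.

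Let $\mathcal F$ be the affine hull of the iterates and let $\mathcal L=\mathcal F-\mathcal F$ be the span of the directions. The run has *handicap at most $\kappa$* if
$$\sum_ih_\kappa(\zeta_{x,i}\zeta_{s,i})\ge0\qquad\text{for all }\zeta\in\mathcal L. \tag{6}$$
This holds for every run of a $P_*(\kappa)$-LCP.

Fix a summable run with handicap at most $1/2$. After scaling $x,s,q$, assume $\nu_k\to1$. Put $t_k=\sum_{j\ge k}\alpha_j$. The index $k$ is mostly suppressed, and $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ along this run.

By Lemma 3(i) and (ii), the vectors $u,a,b$ are bounded and $u=u^*+\mathcal O(t)$ for some $u^*$. Let
$$Z=\{i:u_i^*=0\},\qquad B=\{i:u_i^*>0\}.$$
For $i\in B$, each step multiplies $x_i$ and $s_i$ by positive factors $1+\mathcal O(\alpha)$. Hence $z_i=z_i^*+\mathcal O(t)$ with $z_i^*>0$.

If $Z\ne\emptyset$, define
$$U=\max_{i\in Z}u_i=\mathcal O(t),\qquad\lambda=\frac{t_+}{t}=1-\frac\alpha t,$$
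$$\pi_i=(x_i^+-\lambda x_i)(s_i^+-\lambda s_i)=\alpha^2\Big(a_i+\frac{u_i}t\Big)\Big(b_i+\frac{u_i}t\Big). \tag{7}$$
The next lemma removes the coordinates in $B$ from (6).

**Lemma 5** *If $Z\neq\emptyset$, then $\sum_{i\in Z}h(\pi_i)\ge-o(\alpha^2)-\mathcal O\big(\alpha(U^2+U_+^2)\big)$.*

**Proof:** *Step 1: the limit set.* Applying (6) to $z-z^0$ gives $x^Ts^0+s^Tx^0\le3(\|u\|^2+\|u^0\|^2)$, so the run is bounded. Its limit points lie in
$$\mathcal S=\{z\in\mathcal F:\ z\ge0,\ \ z_i=z_i^*\ (i\in B),\ \ x_is_i=0\ (i\in Z)\}.$$
The difference of two points of $\mathcal S$ has no positive product, so by (6) all its products vanish. Thus for each $i\in Z$, one of $x_i,s_i$ vanishes on all of $\mathcal S$.

Everything used below is symmetric in $x_i$ and $s_i$, so assume that $x_i$ is the variable that vanishes. Then $\mathcal S$ is convex. Let $J$ be the set of $i\in Z$ for which $s_i$ also vanishes on $\mathcal S$, and let $I=Z\setminus J$. Fix $\bar z\in\mathcal S$ with $\bar s_i>0$ for all $i\in I$.

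*Step 2: two nearby points.* For $i\in Z$, the smaller of $x_i,s_i$ is at most $u_i=\mathcal O(t)$. There are finitely many patterns of which variables are the smaller. For a pattern occurring infinitely often, setting those variables to zero defines a polyhedron in $\mathcal S$, which is nonempty because it contains a limit point. Lemma 1 therefore gives $z'\in\mathcal S$, depending on $k$, with $z-z'=\mathcal O(t)$. In particular,
$$z_i=\mathcal O(t)\quad(i\in J),\qquad L:=\sum_{i\in I}x_i=\mathcal O(t).$$
Lemma 1 also gives $\hat z\in\mathcal F$ with $\hat x_i=0$ for $i\in I$ and $z-\hat z=\mathcal O(L)$. The point $\hat z$ need not be nonnegative.

Consider $(z-\hat z)+(z'-\bar z)\in\mathcal L$. Its products are $x_i(s_i-\bar s_i+\mathcal O(t))$ for $i\in I$ and $\mathcal O(L^2)$ otherwise. By (6),
$$0\le3\sum_{i\in I}u_i^2-\sum_{i\in I}x_i\bar s_i+\mathcal O(tL).$$
Hence $L=\mathcal O(U^2)=\mathcal O(t^2)$.

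*Step 3: the test vector.* Let $\zeta=\alpha\Delta z+\frac\alpha t(\hat z-z')\in\mathcal L$.

For $i\in B$, summing (4) over all steps from the $k$th onwards gives $(u_i^*)^2-u_i^2=t\big(u_i^*(1-u_i^*)+o(1)\big)$. Since $\hat z_i-z_i'=z_i-z_i^*+\mathcal O(t^2)$, it follows that
$$s_i\zeta_{x,i}+x_i\zeta_{s,i}=\alpha\Big(u_i(\nu-u_i)+\frac{u_i^2-(u_i^*)^2}t+\mathcal O(t)\Big)=o(\alpha).$$
The $i$th product is at most the square of this quantity divided by $4u_i^2$, hence at most $o(\alpha^2)$.

For $i\in J$, $\zeta_i=z_i^+-\lambda z_i+\mathcal O(\alpha L/t)$ and $z_i,z_i^+=\mathcal O(t)$. The product is therefore $\pi_i+\mathcal O(\alpha L)$.

For $i\in I$, $\zeta_{x,i}=x_i^+-x_i$ and $\zeta_{s,i}=\alpha\Delta s_i+\mathcal O(\alpha)$. The product is $\alpha^2a_ib_i+\mathcal O(\alpha(L+L_+))$. Moreover $\alpha^2a_ib_i\le\pi_i$ by (7), because $a_i+b_i>0$ for large $k$.

Substituting these estimates and $L=\mathcal O(U^2)$ into (6) completes the proof. ■

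**Theorem 1** *Every summable run with handicap at most $1/2$ converges to a strictly feasible point.*

**Proof:** It must be shown that $Z=\emptyset$. Suppose otherwise, and define
$$V=\sum_{i\in Z}f(u_i,t),\qquad f(u,t)=\Big(\frac{u^2}t\Big(1+\frac{2u}t\Big)\Big)^{2/3}.$$
Since $U=\mathcal O(t)$, $V$ lies between two positive constant multiples of $(U^2/t)^{2/3}$. Thus $V>0$ and $V\to0$, so $V_+<V$ at infinitely many steps. Only these steps are considered from now on.

At such a step $U_+^2=\mathcal O(\lambda U^2)$. For large $k$, Lemma 3(iii) gives $U_+^2\ge(1-\rho)(U^2+\frac12\alpha U)$. Consequently $\lambda$ is bounded away from zero, $\alpha=\mathcal O(U)$ and $U_+=\mathcal O(U)$.

It is claimed that also $U=\mathcal O(\alpha)$. Otherwise $\alpha=o(U)$ along a subsequence. By (4), a coordinate with $u_i=U$ then has $(u_i^+)^2\ge U^2+\frac12\alpha U$. So $f(u_i^+,t)-f(u_i,t)$ is at least a positive constant times $\alpha U^{1/3}t^{-2/3}$.

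Every other $i\in Z$ has $u_i^2\le(u_i^+)^2+(c\alpha)^2$ for a constant $c$. As a function of $u^2$, $f$ is increasing, concave and zero at zero. Therefore
$$f(u_i,t)-f(u_i^+,t)\le f(c\alpha,t)=\mathcal O(\alpha^{4/3}t^{-2/3}).$$
The gain exceeds these losses, and $f$ decreases in $t$. Hence $V_+>V$, a contradiction which proves the claim.

The numbers
$$\gamma=\frac\alpha{t_+}=\frac1\lambda-1,\qquad p_i=\frac{2\lambda u_i}\alpha,\qquad\hat p_i=\frac{2u_i^+}\alpha\qquad(i\in Z)$$
are thus bounded. They satisfy $2u_i/t=\gamma p_i$ and $2u_i^+/t_+=\gamma\hat p_i$. From (4), (7) and Lemma 3(ii),
$$\frac{4\pi_i}{\alpha^2}=\hat p_i^2-p_i^2-2p_i(\nu-u_i+\gamma p_i),\qquad\hat p_i\le p_i+(\nu-u_i+\gamma p_i).$$
With $F$ as in Lemma 4,
$$V_+-V=\Big(\frac{\alpha^2}{4t_+}\Big)^{2/3}\sum_{i\in Z}\Big(F(\hat p_i)-(1+\gamma)^{2/3}F(p_i)\Big).$$

Pass to a subsequence on which $\gamma,p_i,\hat p_i$ converge and the index attaining $U$ is fixed, and keep the same letters for the limits. At that index $p_i>0$, and $\hat p_i>0$ by Lemma 3(iii). Also $\nu-u_i\to1$ for $i\in Z$, and the error in Lemma 5 is now $o(\alpha^2)$. Lemmas 4 and 5 give
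$$0\ \ge\ \sum_{i\in Z}\Big((1+\gamma)^{-2/3}F(\hat p_i)-F(p_i)\Big)\ >\ \frac13\sum_{i\in Z}h\big(\hat p_i^2-p_i^2-2p_i(1+\gamma p_i)\big)\ \ge\ 0 .$$
This contradiction completes the proof. ■

**Theorem 2** *For a $P_*(1/2)$-LCP, Algorithm 1 stops after finitely many iterations, for every strictly feasible starting point, every $\epsilon>0$ and all $\theta,\rho\in(0,1)$.*

**Proof:** Since $\nu\sqrt n=\sqrt{1-\theta}\,\|u\|$, Lemma 3(ii) gives $\|u^+\|\le(1-\alpha\theta/4)\|u\|$. If the algorithm never stops, then $\|u\|^2\ge\epsilon$ throughout, so the run is summable. By Theorem 1, $\min_iu_i$ is bounded away from zero. As $a$ and $b$ are bounded, $\alpha_{\max}$ is also bounded away from zero. This contradicts $\sum_k\alpha_k<\infty$. ■

Theorem 2 also holds when only $DM$ is a $P_*(1/2)$-matrix for some positive diagonal $D$, the rescaling studied in [3]. It suffices to insert the weights $D_{ii}$ into (6), Lemma 3(i), Lemma 5 and $V$. The algorithm does not need to know $D$.

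### 4.3 A cyclic example

Indices in $\mathbb R^3$ are taken modulo 3, and $C$ is the shift $(Cx)_j=x_{j+1}$. Three coordinates will follow, one step apart and on a shrinking scale, approximately the cycle
$$(1,1)\to(4,0)\to(0,0)\to(1,1).$$
The orbit is constructed first, and the matrix is then fitted to it.

**Lemma 6** *Let $\beta\in\{0,\frac12\}$. For all $\rho$ close to one there are $\ell>0$ and positive $\bar x,\bar s\in\mathbb R^3$ with the following properties.*

*(i) $\rho(\bar s_j\bar x_{j+1}+\bar x_j\bar s_{j+1})=2\bar x_j\bar s_j+\ell(\bar x_j\bar s_j)^\beta$ for all $j$.*

*(ii) One of the six ratios $\rho\bar x_{j+1}/\bar x_j$, $\rho\bar s_{j+1}/\bar s_j$ equals $1-\rho$, and the others are larger.*

*(iii) As $\rho\to1$, $\bar s\to(1,0,0)$. If $\beta=\frac12$, then $\bar x\to(1,4,0)$ and $\ell\to2$. If $\beta=0$, then $\bar x\to(1,2,0)$.*

**Proof:** Let $\delta=\sqrt{1-\rho}$ and $p=c\delta$ with $\frac12\le c\le2$. Put
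$$\ell=2(\rho-p)p^{1-2\beta},\qquad\bar x=\Big(1,\frac{1+\rho+\ell}\rho,p\Big),\qquad\bar s=\Big(1,\frac{1-\rho}\rho,p\Big).$$
Then (i) holds for $j=1$ and $j=3$. For $j=2$ it reads
$$p(2+\ell)-2\bar x_2\bar s_2-\ell(\bar x_2\bar s_2)^\beta=0 .$$
The left-hand side is $(4c-4+o(1))\delta$ if $\beta=\frac12$, and $(4c^2-4+o(1))\delta^2$ if $\beta=0$. So it has a root $c$ for small $\delta$. The ratio $\rho\bar s_2/\bar s_1$ equals $\delta^2$, while the other five are at least a positive constant times $\delta$. This gives (ii), and (iii) is immediate. ■

Let $d=(\sqrt{13}-2)/3$ and
$$G=I+4C^T+(d-1)ee^T,\qquad\text{that is,}\qquad(Gs)_j=ds_j+(3+d)s_{j-1}-(1-d)s_{j+1}.$$
Then $Ge=\sqrt{13}\,e$ and $G^TG=13I$.

**Lemma 7** *$G^{-1}$ is a $P$-matrix, $K(G^{-1},\mathbb R^3)\le3.38$, and $K(G^{-1},e^\perp)=3$.*

**Proof:** The principal minors of $G$ are $d$, $d^2+(3+d)(1-d)$ and $13^{3/2}$. So $G$ and $G^{-1}$ are $P$-matrices. Let $\mathcal V$ be $\mathbb R^3$ or $e^\perp$, both of which are invariant under $C$ and $G$. Write $x=Gs$. The vector $s=(1,-1,0)\in e^\perp$ has $x=(1,3,-4)$ and products $(1,-3,0)$.

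Suppose that $K=K(G^{-1},\mathcal V)$ is attained at a vector with no zero product. Give weight $K$ to the indices of its positive products and weight $1$ to the others. The weighted sum of the $x_js_j$ is a quadratic form on $\mathcal V$ with a local minimum at that vector, so it is positive semidefinite. Averaging over cyclic shifts gives $x^Ts\ge0$ on $\mathcal V$, which fails for $s=(1,-1,0)$.

Hence the maximum is attained where some $s_j$ or $x_j$ vanishes. Now $s=G^Tx/13$, and reversing the order of the indices turns $G^T$ into $G$. Together with the cyclic symmetry, this reduces all six cases to $s_3=0$.

In $e^\perp$ only the multiples of $(1,-1,0)$ remain, so $K=3$. In $\mathbb R^3$, for $s_3=0$,
$$3.38\,x_1s_1+x_2s_2=3.38\,d\,s_1^2+\big(3+d-3.38(1-d)\big)s_1s_2+d\,s_2^2 .$$
The middle coefficient lies in $(0,1.965)$ and $2d\sqrt{3.38}>1.967$, so the form is nonnegative. Thus $K\le3.38$. ■

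Take $\bar x,\bar s,\ell$ from Lemma 6 with $\beta=\frac12$. For $\rho$ near one, the discrete Fourier coefficients of $\bar x$ are nonzero. There are therefore a unique real circulant matrix $R$ and a unique scalar $\chi$ with
$$Re=e/\sqrt{13},\qquad\bar s=R\bar x+\chi e .$$
As $\rho\to1$, $R\to G^{-1}$ and $\chi$ stays bounded. For a parameter $0<\nu_0\le\frac12$, put
$$\eta=\frac{2\nu_0(1-\rho)}{\ell(1-\nu_0)} .$$
With $Z=\{1,2,3\}$, consider the LCP in four variables
$$s_Z=Rx_Z+\eta\chi(x_4-1)e,\qquad s_4=x_4. \tag{8}$$
Its matrix $M$ tends to $\operatorname{diag}(G^{-1},1)$ as $\rho\to1$, uniformly in $\nu_0$. In this limit the fourth coordinate contributes only a nonnegative product. By Lemma 7 and continuity, for $\rho$ near one $M$ is a $P$-matrix with $K(M,\mathbb R^4)<3.4$. So (8) is a $P_*(3/5)$-LCP. The pair $x=s=(0,0,0,1)$ satisfies (8) and is not a solution.

**Theorem 3** *For every $\kappa>1/2$, there is a summable run with handicap at most $\kappa$, for an LCP with a $4\times4$ $P$-matrix, that converges to a boundary point which is not a solution.*

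**Proof:** Use (8) with the constant target $\nu=\nu_0=\frac12$. Let $c=\eta\ell/\nu=2(1-\rho)/(1-\nu)$. Starting from a small $\xi_0>0$, define $\alpha_k$ and $\xi_{k+1}$ by
$$\alpha_k=c\,\xi_k\big(1-\tfrac12\alpha_k\big),\qquad\xi_{k+1}=\rho\,\xi_k\big(1-\tfrac12\alpha_k\big).$$
The points
$$x_Z^k=\eta\xi_kC^k\bar x,\qquad s_Z^k=\eta\xi_kC^k\bar s,\qquad x_4^k=s_4^k=1+\xi_k$$
are strictly feasible.

The definitions give $\xi_{k+1}-\xi_k=\frac12\alpha_k(\nu-1-\xi_k)$, which is (3) for the fourth coordinate. For $i\in Z$, put $g=\bar x_{i+k}\bar s_{i+k}$, so that $u_i=\eta\xi_k\sqrt g$. By Lemma 6(i),
$$s_i(x_i^+-x_i)+x_i(s_i^+-s_i)=\eta^2\xi_k^2\Big(\big(1-\tfrac12\alpha_k\big)(2g+\ell\sqrt g)-2g\Big)=\alpha_k(\nu u_i-u_i^2).$$
So (3) holds here too.

By Lemma 6(ii), each variable keeps at least the fraction $(1-\rho)/2$ of its value. The sequence is therefore a run with step fraction at most $(1+\rho)/2$. It is summable and converges to $x=s=(0,0,0,1)$.

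All its directions lie in the hyperplane $e^T\Delta x_Z=\eta(e^T\bar x)\Delta x_4$, which tends to $e^\perp\times\mathbb R$ as $\rho\to1$. By Lemma 7 and the continuity of $K$, the run has handicap at most $\kappa$ when $\rho$ is close enough to one. ■

Algorithm 1 differs from this run in that its target varies and its step fraction is exactly constant. Lemma 2 absorbs both differences.

**Theorem 4** *(a) For all $\rho$ sufficiently close to one and every $\theta\in(0,1)$, there are a $P_*(3/5)$-LCP with a $4\times4$ $P$-matrix and a strictly feasible point from which Algorithm 1 stalls.*

*(b) If the classical direction is used in Algorithm 1, the same holds with any $\kappa>0$ in place of $3/5$. How close $\rho$ must be to one then depends on $\kappa$.*

**Proof:** (a) Use (8) with $\nu_0=\frac12\sqrt{1-\theta}$, and introduce coordinates $(\tilde x,\xi)$ by
$$x_Z=\eta\xi\tilde x,\qquad s_Z=\eta\xi\tilde s,\qquad\tilde s=R\tilde x+\chi e,\qquad x_4=s_4=1+\xi .$$
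The value $\nu$ chosen by the algorithm is smooth near $(\bar x,0)$ and equals $\nu_0$ at that point. The direction is given by $\Delta x_4=\frac12(\nu-1-\xi)$ and
$$\Delta s_Z=R\Delta x_Z+\eta\chi\Delta x_4\,e,\qquad\tilde s_j\Delta x_j+\tilde x_j\Delta s_j=\nu\sqrt{\tilde x_j\tilde s_j}-\eta\xi\tilde x_j\tilde s_j .$$
This system is nonsingular because $R$ is a $P$-matrix. Its solution thus extends smoothly to a full neighbourhood of $(\bar x,0)$. At that point, Lemma 6(i) and the definition of $\eta$ show that it is
$$\Delta x_Z=\frac{\nu_0}\ell(\rho C\bar x-\bar x),\qquad\Delta s_Z=\frac{\nu_0}\ell(\rho C\bar s-\bar s). \tag{9}$$

For small $\xi>0$, neither the fourth coordinate nor the bound $\alpha\le1$ limits the step. By Lemma 6(ii), exactly one variable is blocking. Hence $\alpha=\eta\xi\tilde\alpha$, where $\tilde\alpha$ is smooth and equals $\ell/\nu_0$ at $(\bar x,0)$. With $g=1+\eta\tilde\alpha\Delta x_4$, one iteration is
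$$\xi_+=g\,\xi,\qquad\tilde x_+=(\tilde x+\tilde\alpha\Delta x_Z)/g .$$
At $(\bar x,0)$ this gives $g=\rho$ and $\tilde x_+=C\bar x$.

Lemma 2 therefore applies to $T(\tilde x,\xi)=(C^{-1}\tilde x_+,\xi_+)$. Problem (8) and the algorithm are invariant under $C$. So the orbit supplied by Lemma 2, with its $k$th point shifted by $C^k$, is a sequence of iterates of Algorithm 1. It converges to $x=s=(0,0,0,1)$.

(b) Use Lemma 6 with $\beta=0$, and let $R$ be the circulant matrix with $R\bar x=\bar s$. Put $M=\operatorname{diag}(R,1)$ and $q=0$. As $\rho\to1$, $R^{-1}\to I+2C^T$. This limit has principal minors $1,1,9$ and symmetric part $ee^T$, so it is a monotone $P$-matrix. By continuity, $M$ is a $P$-matrix in $P_*(\kappa)$ for $\rho$ near one.

Describe points, redundantly, by $(\tilde x,\xi,x_4)$ with $x_Z=\xi\tilde x$. By (3), $\xi\Delta z_Z$ extends smoothly to a neighbourhood of $(\bar x,0,1)$. At that point it is given by (9) with $\nu_0^2$ in place of $\nu_0$. As before, $\alpha=\xi^2\tilde\alpha$, where $\tilde\alpha$ is smooth and equals $\ell/\nu_0^2$ at that point. One iteration followed by $C^{-1}$ is represented by
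$$T(\tilde x,\xi,x_4)=\Big(\rho^{-1}C^{-1}(\tilde x+\tilde\alpha\,\xi\Delta x_Z),\ \ \rho\xi,\ \ x_4+\xi^2\tilde\alpha\Delta x_4\Big).$$
This map fixes $(\bar x,0,1)$. Lemma 2 again gives iterates converging to $x=s=(0,0,0,1)$. ■

### 4.4 Non-polyhedral cones

**Theorem 5** *Let $\mathcal K$ be a non-polyhedral symmetric cone of rank $r\ge3$. There is an SCLCP over $\mathcal K$ with skew-symmetric $\mathcal A$, and hence $\kappa=0$, with the following properties.*

*(a) For every $\theta$ and all $\rho$ sufficiently close to one, depending on $\theta$, Algorithm 1 stalls from some strictly feasible point.*

*(b) If $\rho\theta\sqrt{r-2}\ge30$, it stalls from the point of the central path with $x\circ s=e$.*

**Proof:** Let $m=r-2$ and $\omega=\sqrt{m/2}$. Write $(X,y)$ for the orthogonal projection of $x$ onto the subalgebra $\mathbb S^2\oplus\mathbb R(e-c_1-c_2)$ of §2.1. Define
$$\mathcal A(x)=\left(\begin{pmatrix}X_{22}&-\omega y\\-\omega y&-X_{11}\end{pmatrix},\ \frac{X_{12}}\omega\right),\qquad q=2c_2 .$$
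Then $\langle x,\mathcal A(x)\rangle=(m/\omega-2\omega)\,yX_{12}=0$.

For $y,u>0$, put
$$X=\begin{pmatrix}1&\omega y\\\omega y&\omega^2y^2+u^2\end{pmatrix},\qquad S=\operatorname{adj}X=u^2X^{-1}.$$
The pair $x=(X,y)$, $s=(S,y)$ is strictly feasible. It has $x\circ s=(u^2I,y^2)$ and $w=(X/u,1)$.

Seek a direction in the subalgebra with $\Delta X_{11}=0$ and $\Delta X_{12}=\omega\Delta y$. Then $\Delta s=(\operatorname{adj}\Delta X,\Delta y)$ and $\Delta X\,S+X\Delta S=\operatorname{Tr}(S\Delta X)I$. So (2) reduces to
$$\operatorname{Tr}(S\Delta X)=u(\nu-u),\qquad2\Delta y=\nu-y .$$
These equations determine $\Delta y$ and $\Delta X_{22}$. Hence the iterates stay in the two-parameter family.

Put $\Lambda=4/(\omega\theta)$, $H=1+\Lambda$ and $\gamma=\sqrt{(1-\rho)(1+\rho H^2)}\ge1-\rho$. Start at $y=1$ and $u=u_0\le1$, and assume that
$$\gamma<1,\qquad\rho H\Lambda u_0\le1,\qquad2\rho Hu_0\le(1-\gamma)\omega. \tag{10}$$
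Suppose inductively that $u\le u_0y$. Then $\nu^2=(1-\theta)(2u^2+my^2)/r\le(1-\theta)y^2$. Therefore $D=\omega(y-\nu)/2$ satisfies $D\ge y/\Lambda$, and $|\nu-u|\le\Lambda D$. With $\tau=\alpha D/u$,
$$\det(X+\alpha\Delta X)=u^2\Big(1+\frac{\nu-u}D\tau-\tau^2\Big)=u^2\Big(1-\frac\tau{\tau_0}\Big)(1+\tau\tau_0),$$
where the positive root $\tau_0$ is at most $H$.

By (10), $y+\alpha\Delta y=y-\tau u/\omega\ge y/2$ for $\tau\le H$. Hence $\alpha_{\max}=\tau_0u/D$ and $\rho\alpha_{\max}\le\rho H\Lambda u_0\le1$. The algorithm thus takes $\tau=\rho\tau_0$, which gives
$$u_+\le\gamma u,\qquad0<y-y_+\le\frac{\rho Hu}\omega\le\frac{1-\gamma}2\cdot\frac u{u_0}.$$
In particular $y_+\ge\gamma y$, so the induction continues. It follows that $u_k\le\gamma^ku_0$ and that $y_k$ decreases to a limit of at least $\frac12$. The limiting gap is at least $m/4$.

For (a), conditions (10) hold when $\rho$ is near one and $u_0$ is small. For (b), take $u_0=1$ and note that $\rho\theta\omega>20$. Then $\Lambda\le\rho/5$, $H\le1.2$ and $H^2\le1+0.44\rho$. So $\gamma^2\le1-\rho^2/2$ and $1-\gamma\ge\rho^2/4$, while $2\rho H/\omega\le0.12\rho^2$ and $\rho H\Lambda\le0.24$. Hence (10) holds. ■

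## 5 Conclusion

Let $\kappa^*$ be the supremum of those $\kappa$ for which Algorithm 1 stops on every $P_*(\kappa)$-LCP, for all admissible inputs. Theorems 2 and 4 give
$$\tfrac12\le\kappa^*\le\tfrac35 .$$
On the orthant with $\kappa\le1/2$, the direction of [6] therefore needs neither a neighbourhood nor a small update in order to converge. This cannot be extended to $\kappa=3/5$, to the classical direction with any positive $\kappa$, or to any non-polyhedral symmetric cone of rank at least three.

Three questions remain open. The exact value of $\kappa^*$ is not determined, since $1/2$ is shown to be exact only for the handicap of a run. Theorem 2 gives no iteration bound. Finally, the examples on the orthant start near the boundary and need step fractions close to one, so failure from the central path or with small step fractions is not settled there.
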